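\documentclass[a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{apalike}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\tp}{^\mathrm{T}}
\begin{document}

\title{A change-of-units approach to the nonequilibrium potential of two competing neural populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An excitatory and an inhibitory neural population can share an energy landscape, although their couplings are not symmetric. Deza \emph{et al.} found this ``nonequilibrium potential'' (NEP) for Wilson--Cowan rate models with no refractory factors and a nonsingular coupling matrix, by solving an integrability problem. We obtain it with one substitution and one differentiation: measuring each input current in suitable signed units makes the coupling matrix symmetric. The response functions need be neither monotonic nor differentiable. When the associated diffusion matrix is positive definite, as the original work assumes, the NEP is a global Lyapunov function and there are no limit cycles, even for steplike responses. If moreover the responses are bounded, it gives the exact stationary density for that diffusion matrix. An explicit example shows that for unequal relaxation times, positive definiteness cannot be replaced by a sign condition on the determinant of the couplings.
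\end{abstract}

\section{INTRODUCTION}\label{sec:1}
A function that decreases along every trajectory turns a dynamical system into an ``energy landscape'', on which stable states are wells and sustained oscillations are impossible. Neural networks with symmetric couplings and monotonic responses have such a Lyapunov function \cite{cogr83,hopf84}. A circuit in which one population excites another and is inhibited in return seems to fall outside that theory, since its two cross couplings have opposite signs.

One way to search for a landscape is to perturb the flow \(\dot{\x}=\f(\x)\) with additive Gaussian white noise of covariance \(2\gamma Q\,\delta(t-t')\), where the diffusion matrix \(Q\) is constant, symmetric and \emph{positive definite}. The stationary probability density function (pdf), assumed to be unique, solves the Fokker--Planck equation (FPE)
\begin{equation}\label{eq:fpe}
\nabla\cdot\left[\f P_\mathrm{st}-\gamma\,Q\,\nabla P_\mathrm{st}\right]=0.
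\end{equation}
Up to an additive constant, the \emph{nonequilibrium potential} (NEP) is \cite{graham}
\begin{equation}\label{eq:nep}
\Phi(\x)=-\lim_{\gamma\to0}\gamma\ln P_\mathrm{st}(\x;\gamma).
\end{equation}
In practice it is sought as a solution of the formal weak-noise limit of Eq.~(\ref{eq:fpe}), the Hamilton--Jacobi equation
\begin{equation}\label{eq:hj}
\f\tp\nabla\Phi+(\nabla\Phi)\tp Q\,\nabla\Phi=0.
\end{equation}

An explicit NEP for two-population rate models was found in \cite{deza19}, by a method used before on the FitzHugh--Nagumo model \cite{izus98}. The authors posit a linear relation between \(\f\) and \(\nabla\Phi\), with four unknown coefficients. They equate the mixed second derivatives of \(\Phi\), separate the terms that contain derivatives of the response functions, solve the three resulting equations, and recover \(\Phi\) by a line integral. Limit cycles are treated separately, through the Bendixson--Dulac theorem, for steplike responses and large negative inputs. We know of no other proof of their theorem.

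Our proof uses the fact that the response functions are \emph{arbitrary}. They can therefore absorb any nonzero factor, even a negative one, from each row of the coupling matrix, and this suffices to make the matrix symmetric. The potential can then be written down at once, with no unknown coefficients and no integrability condition.

The ingredients have precedents. For symmetric couplings, a quadratic form minus the primitives of the responses is the familiar shape of a mean-field free energy \cite{amit85}. Writing a matrix times the velocity as a gradient is classical in circuit theory \cite{brmo64}. Excitatory and inhibitory variables enter with opposite signs in the minimax theory of \cite{seung98}, whose Lyapunov function is a different one, built from Legendre transforms and requiring monotonic responses. Division by the cross couplings appears in the zero-sum game of \cite{bett25}, and positive gains are exchanged between responses and couplings in the study of monostable networks of \cite{retn26}. Closest of all, Section~4 of \cite{deza19} records, up to a sign, the factorized gradient in our Eq.~(\ref{eq:key}). There it is a consequence of the finished derivation, used to describe the landscape at infinity. Our contribution is to obtain it directly from the change of units and to make it the whole proof.

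The model and the theorem are stated in Section~\ref{sec:2}. The proof takes up Section~\ref{sec:3} and the first paragraph of Section~\ref{sec:4}. The rest of Section~\ref{sec:4} supplies two points that the original treats formally: the limit in Eq.~(\ref{eq:nep}), and discontinuous responses. Section~\ref{sec:5} shows that the hypothesis on \(Q\) cannot be dropped, and Section~\ref{sec:6} concludes.

\section{THE RATE MODEL}\label{sec:2}
Let \(x_1\) and \(x_2\) be the activities of the excitatory and the inhibitory population. Without refractory factors, the equations of \cite{cowan72} are
\begin{equation}\label{eq:model}
\tau_k\,\dot{x}_k=-x_k+s_k(i_k),\qquad
\begin{pmatrix}i_1\\i_2\end{pmatrix}=J\x+\begin{pmatrix}\mu_1\\\mu_2\end{pmatrix},\qquad
J=\begin{pmatrix}j_{11}&-j_{12}\\j_{21}&-j_{22}\end{pmatrix},
\end{equation}
which we abbreviate as \(\dot{\x}=\f(\x)\). Throughout, the relaxation times \(\tau_k\) and the couplings \(j_{kl}\) are positive, the inputs \(\mu_k\) are real, and \(\det J\neq0\). The response functions \(s_k\) are any continuous functions, with primitives \(S_k\); jumps are admitted in Subsection~\ref{ssec:4.2}.

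Set \(a:=j_{11}/j_{12}\) and \(b:=j_{22}/j_{21}\), and fix a scale \(\rho>0\). The potential and the diffusion matrix of \cite{deza19} are
\begin{equation}\label{eq:phi}
\begin{split}
\Phi(\x)={}&-\frac{j_{11}j_{21}x_1^2-2j_{12}j_{21}x_1x_2+j_{12}j_{22}x_2^2}{2\rho\tau_1\tau_2\det J}\\
&+\frac{j_{21}[S_1(i_1)-S_1(\mu_1)]-j_{12}[S_2(i_2)-S_2(\mu_2)]}{\rho\tau_1\tau_2\det J}
\end{split}
\end{equation}
and
\[Q=\rho\begin{pmatrix}b\tau_2&\frac12(\tau_1+\tau_2)\\[2pt]\frac12(\tau_1+\tau_2)&a\tau_1\end{pmatrix}.\]
This matrix has a positive diagonal, so it is positive definite exactly when \(\det Q>0\). That is the standing assumption ``\(D>0\)'' in Section~1 of their paper. Written out, it reads
\begin{equation}\label{eq:cond}
4\,\tau_1\tau_2\,j_{11}j_{22}>(\tau_1+\tau_2)^2\,j_{12}j_{21}.
\end{equation}
It implies \(\det J<0\), and is equivalent to it when \(\tau_1=\tau_2\).

The theorem to be proved consists of the following statements.
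\begin{itemize}
\item[(i)] \emph{For any response functions, \(\f=-B\,\nabla\Phi\), where \(B\) is a constant matrix with symmetric part \(Q\). Hence \(\Phi\) solves Eq.~(\ref{eq:hj}). If \(\tau_1=\tau_2\), then \(B=Q\) and the flow is purely dissipative.}
\item[(ii)] \emph{Under condition (\ref{eq:cond}), \(\dot\Phi<0\) everywhere except at the fixed points. In particular, there are no nonconstant periodic solutions.}
\item[(iii)] \emph{For bounded responses, the landscape is globally stable (\(\Phi\to+\infty\) as \(|\x|\to\infty\)) if and only if \(\det J<0\).}
\end{itemize}

\section{NONEQUILIBRIUM POTENTIAL}\label{sec:3}
Measure the first current from \(\mu_1\) in units of \(j_{12}\), and the second from \(\mu_2\) in units of \(-j_{21}\). In other words, put
\[g_1(u):=s_1(\mu_1+j_{12}u),\qquad g_2(u):=s_2(\mu_2-j_{21}u).\]
With \(T:=\mathrm{diag}(\tau_1,\tau_2)\) and \(\g\) acting componentwise, Eq.~(\ref{eq:model}) becomes
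\[T\dot{\x}=-\x+\g(A\x),\qquad A:=\begin{pmatrix}a&-1\\-1&b\end{pmatrix}.\]
Because \(A\) is \emph{symmetric}, multiplying by \(A\) turns each term on the right into a gradient. Indeed, let \(G_k(y):=\int_0^yg_k(u)\,du\) and
\[E(\x):=\tfrac12\,\x\tp A\x-G_1\big((A\x)_1\big)-G_2\big((A\x)_2\big).\]
The chain rule gives
\begin{equation}\label{eq:key}
\nabla E=A\,[\x-\g(A\x)]=-AT\,\f.
\end{equation}

It remains to normalize. Let \(c:=\rho\det(AT)=-\rho\tau_1\tau_2\det J/(j_{12}j_{21})\). The terms \(G_1\) and \(G_2\) in \(E\) equal \([S_1(i_1)-S_1(\mu_1)]/j_{12}\) and \(-[S_2(i_2)-S_2(\mu_2)]/j_{21}\), so \(E/c\) is the function \(\Phi\) of Eq.~(\ref{eq:phi}). Thus Eq.~(\ref{eq:key}) says that
\[\f=-B\,\nabla\Phi,\qquad B:=c\,(AT)^{-1}=\rho\begin{pmatrix}b\tau_2&\tau_2\\\tau_1&a\tau_1\end{pmatrix}.\]
The symmetric part of \(B\) is \(Q\), and only that part contributes to a quadratic form. Therefore
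\begin{equation}\label{eq:diss}
\dot\Phi=\f\tp\nabla\Phi=-(\nabla\Phi)\tp Q\,\nabla\Phi,
\end{equation}
which proves (i). Under condition (\ref{eq:cond}), the last expression is negative unless \(\nabla\Phi=0\), that is, unless \(\f=0\). Since \(\Phi\) returns to its initial value after a period, every periodic solution is constant. This proves (ii).

\section{THEORETICAL ANALYSIS}\label{sec:4}
For bounded responses, \(\Phi=\x\tp A\x/(2c)+O(|\x|)\). The matrix \(A\) has a positive diagonal, and both \(\det A\) and \(c\) have the sign of \(-\det J\). If \(\det J<0\), the quadratic term is positive definite and \(\Phi\) grows quadratically in all directions. If \(\det J>0\), that term is indefinite and \(\Phi\) is unbounded below. This proves (iii) and completes the theorem.

\subsection{The stationary pdf, at finite noise intensity}\label{ssec:4.1}
We can also check the definition, Eq.~(\ref{eq:nep}), with no formal expansion. Assume condition (\ref{eq:cond}). Assume also that \(\Phi\) is bounded below and that \(Z_\gamma:=\int e^{-\Phi/\gamma}d\x\) is finite for small \(\gamma\). For bounded responses both properties are automatic, for every \(\gamma>0\), by the previous paragraph.

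The pdf \(P:=e^{-\Phi/\gamma}/Z_\gamma\) satisfies \(\f P=\gamma B\,\nabla P\), by (i). As \(B-Q\) is constant and antisymmetric,
\[\nabla\cdot\left[\f P-\gamma\,Q\,\nabla P\right]=\gamma\sum_{k,l}(B-Q)_{kl}\,\partial_k\partial_lP=0\]
in the sense of distributions. This cancellation is well known; see e.g.\ \cite{ao04}. So \emph{\(P\) solves the stationary FPE exactly}.\footnote{Uniqueness of the stationary pdf is presupposed by Eq.~(\ref{eq:nep}). For responses of at most linear growth it is guaranteed by a standard result: if \(Q\) is constant and positive definite, and \(\f\) is Borel with \(|\f(\x)|\le C(1+|\x|)\), then Eq.~(\ref{eq:fpe}) has at most one probability solution \cite[Chapter~4]{bkrs15}. Nothing else in this paper depends on it.} The \(L^p\) norms of the bounded function \(e^{-\Phi}\) are finite for large \(p\), and hence tend to its supremum as \(p\to\infty\). Consequently
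\[-\gamma\ln P=\Phi+\ln\big\|e^{-\Phi}\big\|_{L^{1/\gamma}}\longrightarrow\Phi-\inf\Phi\qquad(\gamma\to0),\]
which is Eq.~(\ref{eq:nep}).

\subsection{Steplike and other discontinuous response functions}\label{ssec:4.2}
Let each \(s_k\) now be locally bounded, with at most countably many discontinuities. This covers all monotonic functions, Heaviside's step among them. Then \(E\) is locally Lipschitz, and Eq.~(\ref{eq:key}) holds outside countably many straight lines. Hence (i) holds almost everywhere, while the proofs of (iii) and of Subsection~\ref{ssec:4.1} are unchanged.

Statement (ii) needs more care, because a trajectory may slide along one of those lines. Call a locally Lipschitz curve \(\x(t)\) a solution if, for each \(k\), it obeys the \(k\)th equation of the model at almost every time at which \(s_k\) is continuous at \(i_k(t)\). This includes all solutions in the sense of \cite{fili88}. Writing \(\y:=A\x\), we claim that
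\[\frac{d}{dt}G_k(y_k)=(x_k+\tau_k\dot{x}_k)\,\dot{y}_k\qquad\mbox{for almost every }t.\]
\begin{itemize}
\item When \(g_k\) is continuous at \(y_k(t)\), this is the chain rule.
\item When \(\dot{y}_k(t)=0\), both sides vanish, since \(G_k\) is locally Lipschitz.
\item The times at which \(y_k\) meets a given discontinuity with \(\dot{y}_k\neq0\) are isolated from one another, hence countable.
\end{itemize}
Summing over \(k\) gives \(\dot{E}=\x\tp\dot{\y}-(\x+T\dot{\x})\tp\dot{\y}=-\dot{\x}\tp AT\dot{\x}\). In terms of \(\mathbf{w}:=B^{-1}\dot{\x}\), this is \(\dot\Phi=-\mathbf{w}\tp Q\,\mathbf{w}\) almost everywhere. We may integrate, because \(\Phi(\x(t))\) is locally Lipschitz. So \emph{under condition (\ref{eq:cond}), \(\Phi\) strictly decreases over any time interval on which the solution is not constant}, and limit cycles are excluded for all values of the inputs.

\section{THE ROLE OF THE RELAXATION TIMES}\label{sec:5}
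Condition (\ref{eq:cond}) is not written out in \cite{deza19}, where global stability is discussed in terms of \(\det J<0\). Their example with unequal relaxation times does satisfy it (the two sides are \(528\) and \(325\)). One might nevertheless read their theorem as requiring only \(\det J<0\). On that reading it is false, as we now show.

Suppose that the responses are bounded and continuous, and that inequality (\ref{eq:cond}) is strictly reversed, so that \(Q\) is indefinite.\footnote{In the case of equality, \(Q\) is singular and positive semidefinite, and Eq.~(\ref{eq:diss}) still gives \(\dot\Phi\le0\).} For any \(\mathbf{z}\), the map \(\x\mapsto\mathbf{z}+\g(A\x)\) sends a large closed disk into itself, and has a fixed point by Brouwer's theorem. So \(\x-\g(A\x)\) takes every value in the plane and, by Eq.~(\ref{eq:key}), so does \(\nabla\Phi\). By Eq.~(\ref{eq:diss}), \emph{\(\dot\Phi\) then takes both signs}. Thus \(\Phi\) is not a Lyapunov function, and no positive semidefinite diffusion matrix makes it a solution of Eq.~(\ref{eq:hj}).

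Nor can another function always take its place. Consider
\[\dot{x}_1=-x_1+\tanh(2x_1-5x_2),\qquad5\,\dot{x}_2=-x_2+\tanh(x_1-3x_2),\]
for which \(\det J=-1\).
\begin{itemize}
\item The square \([-1,1]^2\) is forward invariant, because \(|\tanh|<1\).
\item The origin is a repeller, since the Jacobian there has trace and determinant both equal to \(1/5\).
\item There is no other fixed point. At a fixed point, write \(\mathrm{artanh}\,x_k=h_kx_k\) with \(h_k=1+x_k^2/3+x_k^4/5+\cdots\). Then \((2-h_1)x_1=5x_2\) and \(x_1=(3+h_2)x_2\). If \(\x\neq0\), it follows that \(|x_1|>|x_2|>0\) and \(h_1\ge h_2\ge1\), which leads to the contradiction
\[5=(2-h_1)(3+h_2)\le6-h_2-h_2^2\le4.\]
\end{itemize}
Removing a suitable small neighborhood of the origin from the square leaves a compact, forward invariant region with no fixed points. By the Poincar\'e--Bendixson theorem, such a region of a smooth planar flow contains a periodic orbit. Hence \emph{no function decreases strictly along all nonconstant trajectories of this model}, although \(\det J<0\).

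\section{CONCLUSIONS}\label{sec:6}
The asymmetry of the couplings in Eq.~(\ref{eq:model}) can be moved entirely into the response functions. Once this is done, the theorem of Deza \emph{et al.} follows from one application of the chain rule, Eq.~(\ref{eq:key}). An increasing inhibitory response becomes a decreasing one in the process. That would spoil the classical argument for symmetric networks, in which monotonicity fixes the sign of the dissipation. Here the sign is fixed by the constant matrix \(AT\), which explains both why the shape of the responses is irrelevant and why the relaxation times must obey condition (\ref{eq:cond}).

The number of populations played no part in Eq.~(\ref{eq:key}). For any network of the same form with continuous responses, if dividing the rows of \(J\) by nonzero constants yields a symmetric matrix \(A\), and if \(AT+TA\) is positive definite, then the corresponding \(E\) decreases strictly away from the fixed points. For two reciprocally coupled populations, constants that symmetrize \(J\) always exist.

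\end{document}
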